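# THE GUARANTEED EFFICIENCY OF ESTIMATES BASED ON RANK TESTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Part of the case for estimating location by inverting a rank test is that little or nothing is lost by doing so. Hodges and Lehmann (1963) showed that such an estimate inherits the Pitman efficiency of its test. For the normal scores test, this efficiency relative to the $t$-test is never below 1 (Chernoff and Savage (1958)). In these statements the distribution is fixed before the sample size tends to infinity. We reverse the order, and ask what efficiency can be guaranteed at a given sample size for all continuous distributions with finite variance (all symmetric ones, in the one-sample problem). Efficiency is measured by mean squared error, and in two-sample limits the sample sizes are of the same order.

The definitions are given in Section 2. In Section 3 we bound the guaranteed efficiency at every sample size and for every monotone rank statistic, linear or not. For a confidence bound obtained from any such statistic, and hence for every rank estimate that meets Hodges and Lehmann's general condition for exact median unbiasedness, the bound tends to
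$$1/\kappa\approx .7505 .$$
Here $\kappa$ is the largest second moment obtainable by rounding a standard normal variable to the multiples of a fixed number. For the midpoint of two such confidence bounds, which covers all rank estimates of their form, the limit is below $.915$. No arithmetic mean of a bounded number of them has guaranteed efficiency tending to 1.

In Sections 4–6 the normal scores estimate is shown to attain $1/\kappa$. The first bound is thus sharp, and no other rank test gives an asymptotically better single confidence bound. The best constant for midpoints, which lies between $1/\kappa$ and $.915$, is not determined.

In Section 7 the loss is removed. We construct a triangularly weighted average of rank confidence bounds which is asymptotically equivalent to the normal scores estimate at each fixed regular distribution. It has a normal approximation that is uniform over all the distributions considered, and its guaranteed efficiency tends to 1.

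Klaassen (1978) studied the nonuniform convergence of equivariant estimates, with the information bound rather than the mean as the standard. Sensitivity to rounding is discussed by Hampel (1974), and rank statistics for rounded data by Padmanabhan and Puri (1983). Fan, Lou and Yu (2022) give nonasymptotic results for the Wilcoxon estimates, with constants depending on the density. Methods borrowed from other work are credited where they are used.

**2. Rank bounds and guaranteed efficiency.** In the two-sample problem, $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent with distributions $F(x)$ and $F(x-\Delta)$, and we put
$$N=m+n,\qquad c=(mn/N)^{1/2},\qquad \lambda=m/N,\qquad \nu=1 .$$
In the one-sample problem, $Z_1,\dots,Z_N$ are independent with distribution $F(x-\Delta)$, where $F$ is symmetric about zero, and we put $c=N^{1/2}$, $\lambda=\frac12$, $\nu=2$. Throughout, $F$ is continuous with finite variance $\sigma^2(F)$. Limits are taken as $N\to\infty$ with $\lambda$ bounded away from 0 and 1.

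The classical estimates $\bar Y-\bar X$ and $\bar Z$ have variance $\sigma^2(F)/c^2$. We therefore define the *guaranteed efficiency* of an estimate $\tilde\Delta$ as
$$e(\tilde\Delta)=\inf_F\frac{\sigma^2(F)}{c^2E(\tilde\Delta-\Delta)^2}. \tag{2.1}$$

Let $S(d)$ be a rank statistic computed from $(X,Y-d)$, or a signed rank statistic computed from $Z-d$, and suppose that it is nonincreasing in $d$. It is constant between consecutive differences $Y_j-X_i$, or consecutive averages $(Z_i+Z_j)/2$, $i\le j$. Its values at these points will be disregarded. For a constant $x$ let
$$\Delta^*(x)=\sup\{d:S(d)>x\},\qquad \Delta^{**}(x)=\inf\{d:S(d)<x\}. \tag{2.2}$$
When finite, these will be called *rank bounds*. A rank bound always equals one of the differences or averages.

The estimate $\hat\Delta$ of Hodges and Lehmann is the midpoint of the two bounds, with $x$ the center of the null distribution of $S$. If $S$ cannot equal $x$, which is their condition for exact median unbiasedness, then $\hat\Delta$ is itself a rank bound. All these estimates are translation and scale equivariant, so we take $\Delta=0$.

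We write $\zeta$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $\bar\Phi=1-\Phi$. The multiple of $h$ nearest to $z$ is $[z]_h$, and
$$\kappa=\sup_{h>0}E[\zeta]_h^2,\qquad E[\zeta]_h^2=2h^2\sum_{j=1,3,\dots}j\,\bar\Phi(jh/2). \tag{2.3}$$
Numerically $\kappa\approx1.3325$, attained near $h=2.33$. The proofs use only that $\kappa>1.3324$, which is seen at $h=2.34$. The letter $K$ denotes positive constants independent of $N$, $F$ and $d$.

**3. An upper bound for all rank tests.** If the data lie near a lattice, so does any rank bound. We first find the cost of such a restriction in a normal model. The argument is Pitman's, applied to a mean confined to a lattice, as in the model of Hammersley (1950). Let
$$p(z)=h\sum_j\phi(z+jh)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/h^2}\cos(2\pi jz/h),$$
and put
$$\psi=p'/p,\qquad v_k(h)=E[\zeta+\psi(\zeta)]_{h/k}^2 .$$

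LEMMA 1. *Let $t$ be a random multiple of $h/k$ such that the conditional distribution of $t-\zeta$ given $\zeta=z$ has period $h$ in $z$. Then $Et^2\ge v_k(h)$. Furthermore,*

(i) $v_1(h)=E[\zeta]_h^2$;

(ii) $v_2(2.3)>1.093$;

(iii) *for each $k$, $v_k(h)>1$ if $h$ is sufficiently small.*

PROOF. We may assume $Et^2<\infty$. Given $\zeta$ modulo $h$, the variables $t-\zeta$ and $\zeta$ are independent, and the latter has mean $-\psi(\zeta)$. Hence
$$Et^2=E\{t-\zeta-\psi(\zeta)\}^2+1-E\psi^2(\zeta). \tag{3.1}$$
This is smallest for $t=[\zeta+\psi(\zeta)]_{h/k}$, which satisfies the hypothesis.

The function
$$z+\psi(z)=\sum_j jh\,\phi(z-jh)\Big/\sum_j\phi(z-jh)$$
is strictly increasing, since its derivative is a variance. It is odd and commutes with translation by $h$, so it fixes the multiples of $h/2$. This proves (i).

For $k=2$, the same properties show that the positive jump points of the best $t$ are $y,h-y,h+y,2h-y,\dots$ for some $y\in(0,h/2)$. Thus
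$$v_2(h)\ge\tfrac12h^2\{\bar\Phi(y)+3\bar\Phi(h-y)+5\bar\Phi(h+y)+7\bar\Phi(2h-y)\}.$$
The expression in braces is convex in $y$. For $h=2.3$ and $y=.7$ it exceeds $.4134$, and its derivative lies between $-.0003$ and 0. It therefore exceeds $.41326$ on the whole interval, which gives (ii).

Finally, let $\rho=\|\zeta-[\zeta]_{h/k}\|_2$. As $h\to0$ we have $\rho\sim h/(k\sqrt{12})$, while $\|\psi(\zeta)\|_2$ is exponentially small. By (3.1) and Minkowski's inequality, $v_k(h)\ge1+\rho(\rho-2\|\psi(\zeta)\|_2)>1$ for small $h$.

A rank statistic may be designed to exploit a particular lattice. We prevent this by placing the lattice at random.

THEOREM 1. *Let $\tilde\Delta$ be the arithmetic mean of $k$ rank bounds, possibly based on different statistics. Then for all sample sizes and all $h>0$,*
$$e(\tilde\Delta)\le(1+h/c)^2/v_k(h). \tag{3.2}$$
*In the two-sample problem the numerator may be replaced by $1+h^2/(12c^2)$. Both statements remain true if (2.1) is restricted to infinitely differentiable densities.*

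PROOF. Let $\delta=h/c$, and start from standard normal observations. In the two-sample problem, round them to the nearest point of $\tau+\delta\mathbb Z$, with $\tau$ uniform on $(0,\delta)$. In the one-sample problem use $\tau+2\delta\mathbb Z$, with $\tau$ equal to 0 or $\delta$ with probability $\frac12$ each. Then add independent errors with a smooth symmetric density supported in $(-\eta,\eta)$, where $\eta<\delta/(4k)$.

Given $\tau$, the modified observations are a sample from a smooth distribution $F_\tau$, which is symmetric in the one-sample case. The estimate $\tilde\Delta$ computed from them is within $2\eta$ of a multiple of $\delta/k$. Put $t=[c\tilde\Delta]_{h/k}$.

Let $\zeta$ be $c$ times the classical estimate computed from the original observations. It is the coordinate of the data along a unit vector, and is independent of the orthogonal component. Hold that component fixed and increase $\zeta$ by $h$. In the two-sample problem this subtracts $\delta n/N$ from all observations and then adds $\delta$ to the $Y$'s. In the one-sample problem it adds $\delta$ to all observations. The common translation does not change the distribution of the random lattice. By equivariance, the conditional distribution of $t$ is therefore translated by $h$.

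Lemma 1 now gives $\|c\tilde\Delta\|_2\ge v_k(h)^{1/2}-2c\eta$. On the other hand, applying (2.1) to $F_\tau$ and averaging over $\tau$,
$$e(\tilde\Delta)\,E(c\tilde\Delta)^2\le E\sigma^2(F_\tau)\le(1+\delta)^2+\eta^2 .$$
In the two-sample problem the rounding error of an observation is uniform and independent of that observation, so the right side may be replaced by $1+\delta^2/12+\eta^2$. Letting $\eta\to0$ completes the proof.

COROLLARY. *However the statistics and critical values depend on the sample sizes, $\limsup e(\tilde\Delta)$ is at most $1/\kappa$ for $k=1$, less than $.915$ for $k=2$, and less than 1 for every fixed $k$.*

The effect is already present in small samples. For $m=n=7$, the choice $h=2.34$ shows that every rank bound has efficiency below $.85$ at some smooth distribution. This includes the median of the 49 differences, whose asymptotic efficiency is never below $.864$ (Hodges and Lehmann (1956)).

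**4. Uniform approximation of the normal scores statistic.** To see how nearly the bounds can be attained, we need an approximation that requires no smoothness of $F$. Let $J=\Phi^{-1}$. For $L\ge3$, let $J^L$ vanish at $\frac12$ and have derivative $\min(J',L)$. In this section $J_N$ is either $J$, or $J^L$ with $L=L_N\to\infty$. In both cases $J_N'>1$.

With $V_{(1)}<\dots<V_{(N)}$ an ordered uniform sample, we consider
$$S=c^{-1}\sum_jEJ_N(V_{(r_j)})\quad\text{or}\quad S=c^{-1}\sum_i\operatorname{sign}(Z_i)\,EJ_N\Big(\frac{1+V_{(r_i)}}2\Big), \tag{4.1}$$
where the $r$'s are the ranks of the $Y$'s in the combined sample, or of the $|Z|$'s. For $J_N=J$ these are the normal scores statistics.

Let $X,X'$ be independent with distribution $F$, and define
$$\Lambda(d)=\frac1{\nu(1-\lambda)}\int J_N\{\lambda F(x)+(1-\lambda)F(x+\nu d)\}\,dF(x), \tag{4.2}$$
$$Q(d)=\frac1{2\nu}P\{|X-X'|\le\nu|d|\},\qquad\omega(d)=\sup_x\{F(x+\nu|d|)-F(x)\}.$$
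The function $\Lambda$ is continuous and nondecreasing, and $\Lambda(0)=0$. For a continuous $q\ge0$ on $[0,1]$ with $q^2\le J'$, put
$$Q_q(d)=\frac1\nu\iint_{0<y-x\le\nu d}q(F(x))q(F(y))\,dF(x)\,dF(y),\qquad b_q=\Big(\int_0^1q/\sqrt{J'}\Big)^2 .$$
The supremum of $b_q$ over such $q$ is 1. With $\Theta(x)=\int_0^{F(x)}q$, Fubini's theorem gives
$$\int_0^dQ_q=\frac1{2\nu^2}\int\{\Theta(x+\nu d)-\Theta(x)\}^2dx . \tag{4.3}$$

LEMMA 2. *Let $d>0$ and $\sigma(F)=1$.*

(i) *We have $\omega^2(d)\le4Q(d)$, $Q(jd)\le(2j+1)Q(d)$ for $j=1,2,\dots$, and $Q(d)\ge\min(d,1)/K$.*

(ii) *Each of $|\Lambda(\pm d)|$ has the form*
$$\frac1\nu\iint_{0<y-x\le\nu d}j(x,y)\,dF(x)\,dF(y),$$
*where $j(x,y)$ is a weighted mean of values of $J_N'$ at two points within $\omega(d)$ of $F(x)$. In particular $|\Lambda(\pm d)|\ge Q(d)$.*

(iii) *If $q$ is fixed, and $F$ and $d$ vary with $N$ so that $\omega(d)\to0$, then*
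$$|\Lambda(\pm d)|\ge Q_q(d)-o(Q(d)),\qquad\int_0^dQ_q\ge(b_q-o(1))\,d^2/2 .$$

PROOF. (i) The first inequality follows by placing $X$ and $X'$ in the same interval. If $P_i$ are the probabilities of consecutive cells of length $\nu d$, then
$$2\nu Q(jd)\le\sum_{|l|\le j}\sum_iP_iP_{i+l}\le(2j+1)\sum_iP_i^2\le(2j+1)\,2\nu Q(d).$$
The third inequality follows from the second, since $Q(2)\ge\frac18$ by Chebyshev's inequality.

(ii) Let $F_d(x)=F(x+\nu d)$ and $H=\lambda F+(1-\lambda)F_d$. Since $\int J_N(H)\,dH=0$, integration by parts gives
$$\nu\Lambda(d)=\int J_N(H)\,d(F-F_d)=\int(F_d-F)J_N'(H)\,dH. \tag{4.4}$$
This has the stated form, with $j(x,y)=\lambda J_N'(H(x))+(1-\lambda)J_N'(H(y-\nu d))$. Passing to $-\Lambda(-d)$ only interchanges $\lambda$ and $1-\lambda$.

(iii) The first inequality follows from (ii) and the uniform continuity of $q$, since $q^2\le J_N'$ for large $N$. For the second we adapt the argument of Gastwirth and Wolff (1968). We have $1/J'=\phi(J)$ and
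$$\int\phi(J(F(x)))\,dx=E\{XJ(F(X))\}\le1 .$$
By the Schwarz inequality, the integral on the right of (4.3) is therefore at least the square of
$$\int\{\Theta(x+\nu d)-\Theta(x)\}\sqrt{\phi(J(F(x)))}\,dx=\int\!\!\int_{y-\nu d}^y\sqrt{\phi(J(F(x)))}\,dx\,d\Theta(y).$$
Since $\sqrt{\phi(J)}$ is uniformly continuous, the last expression is $\nu d\,(b_q^{1/2}+o(1))$.

The next lemma is in the tradition of Hájek (1968), Pyke and Shorack (1968) and Hoeffding (1973). We prove the form that we need. Put
$$R(d)=S(d)+c\Lambda(d).$$

LEMMA 3. (i) *For each $p\ge2$, $\|R(d)\|_p\le K_p$.*

(ii) *$S(0)$ is asymptotically standard normal. If $F$ and $d$ vary with $N$ so that $\omega(d)\to0$, then $\|R(d)-S(0)\|_2\to0$.*

(iii) *Let $X^*$ be the largest absolute value of an observation. For each $\epsilon>0$,*
$$c^2E\{X^{*2};\,|R(d)|\ge\epsilon c\}\to0$$
*uniformly in $d$ and in $F$ with mean 0 and variance 1.*

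PROOF. By reflection we may take $d\ge0$. We attach to each observation a pair $(U_l,\xi_l)$ as follows.

In the two-sample problem, let $H$ be as in (4.4). The pair is $(H(X_i),\,n/N)$ for $X_i$ and $(H(Y_j-d),\,-m/N)$ for $Y_j$. Put
$$\beta(H(x))=F(x+d)-F(x),\qquad\ell_N=J_N',\qquad u^*=\min(u,1-u).$$
In the one-sample problem, let $H(x)=\frac12\{F(x-d)+F(x+d)\}$. The pair is $(2H(-|Z_l-d|),\,\operatorname{sign}(Z_l-d))$. Put
$$\beta(2H(x))=F(x+d)-F(x-d)\quad(x\le0),\qquad\ell_N(u)=\tfrac12J_N'(u/2),\qquad u^*=u .$$

In both cases the pairs are independent, and the empirical distribution function $\hat H$ of the $U$'s has mean $u$ at $u$. The process $C(u)=\sum\xi_l1\{U_l\le u\}$ has mean $-c^2\beta(u)$. Hence $\beta$ is Lipschitz with constant $N/c^2\le K$. Also $0\le\beta\le\omega(d)$ and $\ell_N(u)\le K/u^*$, and $\Lambda(d)=\int\ell_N\beta$ by (4.4).

Let $C_0=0$, $C_i=C(U_{(i)})$ and $p_i(u)=\binom Niu^i(1-u)^{N-i}$. Summation by parts in (4.1) shows that $R(d)=R_{\ell_N}$, where
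$$R_g=c^{-1}\int_0^1g(u)\Big\{\sum_{i=0}^Np_i(u)C_i+c^2\beta(u)\Big\}du . \tag{4.5}$$

(i) We have $|C_i-C(i/N)|\le|i-N\hat H(i/N)|$. Both $C(i/N)$ and $N\hat H(i/N)$ are sums of independent variables bounded by 1, with total variance at most $N(i/N)^*$. By Rosenthal's (1970) inequality, such a sum, when centered, has $L^p$ norm at most $K_p$ times one plus its standard deviation. Therefore
$$\|C_i+c^2\beta(i/N)\|_p\le K_p\{N(i/N)^*\}^{1/2},$$
the left side being zero when the right side is. By concavity, $\sum p_i(u)\{(i/N)^*\}^{1/2}\le\sqrt{u^*}$. By the Lipschitz property, $|\sum p_i(u)\beta(i/N)-\beta(u)|\le K(u^*/N)^{1/2}$. Minkowski's inequality now yields
$$\|R_g\|_p\le K_p\int|g(u)|\sqrt{u^*}\,du, \tag{4.6}$$
which proves (i).

(ii) The first assertion is classical for $J$. By (4.6), replacing $J$ by $J^L$ changes $S(0)$ by $o(1)$ in $L^2$. For the second assertion it suffices, again by (4.6), to fix a smooth $g$ with compact support in $(0,1)$ and show that $R_g$ differs from its value at $d=0$ by $o_P(1)$.

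For such $g$ we have $\int gp_i=g(i/N)/N+O(N^{-2})$. Hence, with $W=C/c+c\beta$,
$$R_g=\frac1N\sum g(i/N)W(U_{(i)})+c\Big\{\int g\beta-\frac1N\sum g(i/N)\beta(U_{(i)})\Big\}+o(1). \tag{4.7}$$
Let $\bar g(u)=\int_u^1g$. Up to $o(1)$, the second term equals
$$c\int\beta'(u)\{\bar g(u)-\bar g(\hat H(u))\}\,du=c\int\beta'(u)g(u)\{\hat H(u)-u\}\,du+o_P(1).$$
The expression on the right is $c/N$ times the centered sum of the variables $\int_{U_l}^1g\beta'$. These are $O(\omega(d))$ by partial integration, so the second term of (4.7) is $o_P(1)$.

The process $W$ is a linear combination, with bounded coefficients, of two uniform empirical processes evaluated at uniformly Lipschitz functions of $u$. It is thus asymptotically equicontinuous. Since $\max|U_{(i)}-i/N|=o_P(1)$, the first term of (4.7) is, up to $o_P(1)$,
$$\int gW=c^{-1}\sum_l\{\xi_l\bar g(U_l)-E\xi_l\bar g(U_l)\}.$$
Each $\xi_l\bar g(U_l)$ differs from its value at $d=0$ by $O(\omega(d))$. In the one-sample case this holds because $\bar g(1)=0$, which makes the variable a Lipschitz function of $H(Z_l-d)$. The two normalized sums therefore differ by $O(\omega(d))$ in $L^2$.

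(iii) Replace one observation by an independent copy. Each $C_i$ changes by at most 2, and not at all if $(i/N)^*=0$. So $R(d)$ changes by at most
$$2c^{-1}\int\ell_N(u)\min(1,Nu^*)\,du=O(c^{-1}\log N).$$
The new value of $R(d)$ is independent of the replaced observation. Bounding $X^{*2}$ by the sum of squares, we find that for large $N$ the quantity in (iii) is at most $c^2NP\{|R(d)|\ge\epsilon c/2\}$. This tends to zero by (i) with $p=6$.

**5. An extremal property of the lattice.** When $F$ varies with $N$, the drift $c\Lambda(s/c)$ need not become linear in $s$. It will be bounded below in terms of the following class.

Let $\mathcal M$ consist of the nondecreasing functions $\mu:(0,\infty)\to[0,\infty)$ for which $D(s)=\int_0^{|s|}\mu-s^2/2$ satisfies
$$D(s)\ge0,\qquad D(s+t)-2D(s)+D(s-t)\ge-2D(t) \tag{5.1}$$
for all real $s,t$. We wish to maximize
$$V(\mu)=4\int_0^\infty s\,\bar\Phi(\mu(s))\,ds .$$
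Rounding corresponds to $\mu_h(s)=(j+\frac12)h$ on $[jh,(j+1)h)$, for which $V(\mu_h)=E[\zeta]_h^2$. The function $D$ plays the part of the number variance of a point pattern. Torquato and Stillinger (2003) showed that a linear functional of that variance is minimized on the line by the lattice. The functional $V$ is not linear.

We first collect the numerical facts required. Let $r=1.6$, $\gamma=.051$, and
$$v(a)=E[\zeta]_{2a}^2,\qquad\Omega(a)=2\bar\Phi(2a)-5\bar\Phi(3a),$$
$$\bar v(a)=8a^2\{\bar\Phi(a)-\bar\Phi(2a)\}+4a\phi(2a)+2\bar\Phi(2a).$$

LEMMA 4. (i) *For $0\le y\le x\le r$,*
$$\bar\Phi(y)-\bar\Phi(x)\ge(x-y)\{\tfrac12\phi(y)+\gamma\}.$$

(ii) *If $a>0$ lies outside $[.93,1.4]$, then $\bar v(a)<\kappa$. If $a$ lies in this interval, there is a $\theta\in[0,1]$ such that*
$$\theta\,\Omega(a)\le\gamma(r-a),\qquad\theta v(a)+(1-\theta)\bar v(a)\le\kappa. \tag{5.2}$$

PROOF. (i) The left side is concave in $x$, so we may take $x=r$. The difference $f(y)$ of the two sides then has $f''(y)=\frac12\phi(y)(r-y)(1-y^2)$. Since $f(.8)>.00037$ and $-.0012<f'(.8)<0$, convexity gives $f>0$ on $[0,1]$. On $[1,r]$ the function is concave, and $f(r)=0$.

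(ii) The following values, rounded upward, are obtained from a normal table.

| $a$ | .93 | 1.05 | 1.1 | 1.4 |
|---|---|---|---|---|
| $v$ | | 1.3170 | 1.3274 | |
| $\bar v$ | 1.3276 | 1.3583 | 1.3626 | 1.2757 |
| $\Omega$ | .0498 | .0317 | .0254 | .0052 |

The derivative $\bar v'(a)=16a\{\bar\Phi(a)-\bar\Phi(2a)-a\phi(a)/2\}$ has the sign of the decreasing function $\int_1^2e^{-a^2(y^2-1)/2}dy-\frac12$. It is positive at $1.1$ and negative at $1.4$. This proves the first assertion, and shows that $\bar v$ increases up to $1.1$.

The function $v$ also increases on $[.93,1.1]$. Indeed $v'(a)=8\sum_{j\text{ odd}}g(ja)$, where $g(z)=2z\bar\Phi(z)-z^2\phi(z)$ decreases on $[.93,1.1]$ and increases for $z\ge2$. On $[.93,1]$ the first term of the sum exceeds $.075$ and the rest exceeds $-.05$. On $[1,1.1]$ the corresponding bounds are $.034$ and $-.032$.

Finally, $\Omega''(a)=a\{16\phi(2a)-135\phi(3a)\}>0$ for $a\ge.93$, so the first inequality of (5.2) need only be checked at the ends of an interval. Take $\theta=\frac23$ on $[.93,1.05]$, $\theta=\frac78$ on $[1.05,1.1]$ and $\theta=1$ on $[1.1,1.4]$. The table verifies the first inequality. The left side of the second is at most $1.3308$, $1.3319$ and $\kappa$ respectively.

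THEOREM 2. *For every $\mu\in\mathcal M$, $V(\mu)\le\kappa$.*

PROOF. Let $T(z)$ be the length of $\{s:\mu(s)<z\}$. Since $D\ge0$ and $\mu$ is monotone, $\mu(s)\ge s/2$ and $T(z)\le2z$. By Fubini's theorem, $V(\mu)=2\int_0^\infty T^2\phi$. Put
$$M(z)=\int_0^zT=\int_0^\infty(z-\mu(s))_+\,ds,\qquad G(z)=z^2/2-M(z).$$
Then $G'=z-T$ almost everywhere, and
$$G(z)=D(T(z))+\tfrac12\{T(z)-z\}^2 . \tag{5.3}$$
The corresponding functions for $\mu_h$ will carry the subscript $h$. Thus $T_h(z)=[z]_h$ and $G_h(z)=\frac12(z-[z]_h)^2$, while $D_h$ has period $h$ and equals $s(h-s)/2$ on $[0,h]$.

We compare $\mu$ with $\mu_h$ for
$$h=2a=r+\{2G(r)\}^{1/2}.$$
Then $a\le r\le h$, and $u=G_h-G=M-M_h$ vanishes at $r$. In particular $M(r)=h(r-a)$. Let $\alpha=M(a)$. We shall show that $\mu$ loses a multiple of $\alpha$ on the range $z<r$, and then bound what it can regain on $z>r$.

*The range $z<r$.* Let $\tilde\mu=\min(\mu,r)$ and $y(s)=s^{-1}\int_0^s\tilde\mu$. By (5.3), $T(r)\le h$, and so $y(h)=r-M(r)/h=a$. The function $\chi(s)=\int_0^s(a-\tilde\mu)$ is concave on $[0,h]$, vanishes at both ends, and has maximum $\alpha$. Hence
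$$\int_0^hs(\tilde\mu-y)\,ds=2\int_0^h\chi\ge h\alpha .$$
By Lemma 4(i),
$$\frac d{ds}\Big\{\frac{s^2}2\bar\Phi(y)\Big\}=s\bar\Phi(y)-\frac s2\phi(y)(\tilde\mu-y)\ge s\bar\Phi(\tilde\mu)+\gamma s(\tilde\mu-y).$$
Integration gives
$$\tfrac12\int_0^r(T^2-T_h^2)\phi=\int_0^hs\bar\Phi(\tilde\mu)\,ds-\tfrac12h^2\bar\Phi(a)\le-\gamma h\alpha . \tag{5.4}$$

*The range $z>r$.* By (5.3), $\frac12(T^2-T_h^2)=zu'-u-D(T)$. Let $w(z)=(z^2-2)\phi(z)$, which is positive for $z\ge r$. Integrating by parts,
$$\tfrac12\int_r^\infty(T^2-T_h^2)\phi\le\int_r^\infty uw .$$
The function $u$ is convex between consecutive odd multiples of $a$, and $u(jh)\le0$ for every $j$. In particular $u\le0$ on $[r,h]$. Together with (5.4), this gives
$$\tfrac14\{V(\mu)-v(a)\}\le-\gamma h\alpha+I,\qquad I=\int_h^\infty uw . \tag{5.5}$$
Since $u\le G_h$, the same partial integration gives a first bound for $I$:
$$I\le\int_h^\infty G_hw=\tfrac12\int_h^\infty(z^2-T_h^2)\phi=\tfrac14\{\bar v(a)-v(a)\}. \tag{5.6}$$
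Thus $V(\mu)\le\bar v(a)$, and by Lemma 4(ii) we may assume $.93\le a\le1.4$.

*A second bound for $I$.* Let $t=T(r)$ and $\epsilon=h-t$. From (5.3) and from $M(r)-M(a)\le t(r-a)$ we obtain
$$D(t)\le\epsilon(h-r),\qquad\epsilon\le\alpha/(r-a). \tag{5.7}$$
On $[0,t]$ we have $D_h-D=\chi$, which lies between 0 and $\alpha$. We claim that for $j\ge1$,
$$D_h(x)-D(x)\le j(j+1)\frac{a\alpha}{r-a},\qquad jh\le x\le(j+1)h . \tag{5.8}$$

If $x\ge(j+1)t$, this follows from $D_h(x)\le(j+1)a\epsilon$. Otherwise $x=jt+s$ with $j\epsilon\le s<t$. Summing the second differences (5.1) along $s-t,s,\dots,s+jt$ gives
$$D(x)\ge(j+1)D(s)-jD(t-s)-j(j+1)D(t).$$
Also $D_h(x)=D_h(s-j\epsilon)$ and $D_h(t-s)=D_h(s+\epsilon)$. Concavity of $D_h$ on $[0,h]$ therefore gives
$$D_h(x)\le(j+1)D_h(s)-jD_h(t-s).$$
Subtracting, $D_h(x)-D(x)\le(j+1)\alpha+j(j+1)D(t)$, and (5.8) follows from (5.7).

Now let $z_j=(2j+1)a$ and $x=T(z_j)$. If $x\in[jh,(j+1)h]$, then (5.3) shows that $u(z_j)=D_h(x)-D(x)$. Otherwise it shows that $u(z_j)\le0$. By convexity, $u$ is bounded on $[jh,(j+1)h]$ by the right side of (5.8) times the triangular function with peak 1 at $z_j$. Since $w=(z\bar\Phi)''$, the integral of this triangle against $w$ is
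$$2j\,\bar\Phi(2ja)-2(2j+1)\bar\Phi((2j+1)a)+(2j+2)\bar\Phi((2j+2)a),$$
which is at most $2j\,\bar\Phi(2ja)$. Using this simplification for $j\ge2$,
$$I\le\frac{h\alpha}{r-a}\Big\{2\bar\Phi(2a)-6\bar\Phi(3a)+16\bar\Phi(4a)+\sum_{j\ge3}j^2(j+1)\bar\Phi(2ja)\Big\}\le\frac{h\alpha\,\Omega(a)}{r-a}. \tag{5.9}$$
The last step uses $a\ge.93$ and the inequality $\bar\Phi(x)\le e^{-(x^2-9a^2)/2}\bar\Phi(3a)$ for $x\ge3a$.

Combine (5.9) and (5.6) with the weights $\theta$ and $1-\theta$ of Lemma 4, and insert the result in (5.5). By (5.2), $V(\mu)\le\theta v(a)+(1-\theta)\bar v(a)\le\kappa$.

**6. Guaranteed efficiency of the normal scores estimate.** We can now show that the first bound of the Corollary is attained.

THEOREM 3. *For the normal scores statistic, each of $\Delta^*(0)$, $\Delta^{**}(0)$ and their midpoint $\hat\Delta$ has guaranteed efficiency tending to $1/\kappa$. Consequently the supremum of $e(\tilde\Delta)$ over all rank bounds tends to $1/\kappa$.*

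PROOF. Let $F=F_N$ be any sequence with mean 0 and variance 1, and put $\mu_N(s)=c\Lambda(s/c)$. By Lemma 2,
$$|\mu_N(s)|\ge|s|/K\quad(|s|\le c),\qquad\omega^2(s/c)\le4|\mu_N(s)|/c . \tag{6.1}$$
For each fixed $s$,
$$P\{S(s/c)\ge0\}-\bar\Phi(\mu_N(s))\to0,\qquad P\{S(s/c)=0\}\to0 . \tag{6.2}$$
This follows from Lemma 3(ii) along subsequences on which $\mu_N(s)$ converges, and from Lemma 3(i) along those on which it tends to $\pm\infty$.

Let $\tilde\Delta$ be any of the three estimates. By (6.1) and Lemma 3(i), $P\{c|\tilde\Delta|>s\}\le Ks^{-6}$ for $0<s\le c$. The event $|\tilde\Delta|>1$ forces one of $|R(\pm1)|$ to be at least $c/K$, and always $|\tilde\Delta|\le2X^*$. So Lemma 3(iii) gives $c^2E\{\tilde\Delta^2;|\tilde\Delta|>1\}\to0$. Thus $c^2\tilde\Delta^2$ is uniformly integrable.

Since $S$ vanishes between $\Delta^*(0)$ and $\Delta^{**}(0)$, integrating the second relation of (6.2) over $s$ now shows that $c\{\Delta^{**}(0)-\Delta^*(0)\}\to0$ in $L^2$. The Corollary therefore gives $\limsup e\le1/\kappa$ for all three estimates.

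For the opposite inequality it suffices, by reflection, to prove that
$$\limsup\int_0^cs\,\bar\Phi(\mu_N(s))\,ds\le\kappa/4 . \tag{6.3}$$
The integrand is dominated by $s\bar\Phi(s/K)$, and we may pass to subsequences. If $cQ(1/c)\to\infty$, then Lemma 2 shows that $\mu_N(s)\to\infty$ for every $s>0$, and (6.3) holds. We may thus assume, by Lemma 2(i), that $cQ(s/c)$ is bounded for each $s$. Then $\omega(s/c)\to0$.

Fix $q$ with $b_q>0$. By Helly's theorem we may also assume that $cQ_q(s/c)$ converges to a finite nondecreasing function $\mu(s)$. With $A(s)=\int_0^{|s|}\mu$, Lemma 2(iii) gives
$$\liminf\mu_N(s)\ge\mu(s),\qquad A(s)\ge b_qs^2/2 .$$

By (4.3), $A(s-t)$ is a limit of multiples of squared $L^2$ distances between translates of a function. Hence $\sum a_ia_jA(s_i-s_j)\le0$ whenever $\sum a_i=0$. By the theorem of von Neumann and Schoenberg (1941), a continuous even function with this property and $A(0)=0$ has the form
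$$A(s)=bs^2/2+\int(1-\cos xs)\,d\Gamma(x),$$
where $\Gamma$ is a positive measure with $\int\min(1,x^2)\,d\Gamma<\infty$.

The integral is $o(s^2)$ as $s\to\infty$, so $b\ge b_q$. Both $s^2$ and $1-\cos xs$ satisfy (5.1), and hence so does $A(s)-b_qs^2/2$. It follows that $s\mapsto\mu(s/b_q)$ belongs to $\mathcal M$. By Theorem 2, the left side of (6.3) is at most $\kappa/(4b_q^2)$. Letting $b_q\to1$ completes the proof.

**7. An estimate with guaranteed efficiency tending to one.** The Corollary rules out arithmetic means of a bounded number of rank bounds. We therefore average over a growing range of critical values, and define
$$\bar\Delta=\int_{-1}^1(1-|x|)\,\Delta^*(Lx)\,dx . \tag{7.1}$$
Here the statistic is (4.1), $L=L_N\to\infty$, and one of the following holds:

(a) $J_N=J$ and $L=o(N^{1/2})$, in the one-sample problem or with $m=n$;

(b) $J_N=J^L$ and $L=o(N^{1/18})$.

The extreme values of $S$ are of order $\pm c$, so (7.1) is finite for large $N$. The estimate is translation and scale equivariant and lies between two rank bounds. It requires no estimate of scale or density.

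To compare it with $\hat\Delta$, call $F$ *regular* if it has a density $f$ with $B=\int J'(F)f^2<\infty$, and if (4.2), formed with $J$, satisfies $\Lambda(d)/d\to B$ as $d\to0$, locally uniformly in $\lambda$. This is the differentiation under the integral sign that underlies the usual variance formula. It is valid, by dominated convergence, if $f$ is positive and $J'(F)f$ is bounded.

THEOREM 4. *Under* (a) *or* (b)*, there are constants $\rho_N(F)\ge0$ such that*
$$\sup_FE\Big\{\frac{c\bar\Delta}{\sigma(F)}-\rho_N(F)S(0)\Big\}^2\to0,\qquad\limsup\,\sup_F\rho_N(F)\le1 . \tag{7.2}$$
*Hence $e(\bar\Delta)\to1$, and for every $x>0$,*
$$\limsup\,\sup_FP\{c|\bar\Delta|>x\sigma(F)\}\le2\bar\Phi(x). \tag{7.3}$$
*If $F$ is fixed and regular, and $\hat\Delta$ is the normal scores estimate, then $c(\bar\Delta-\hat\Delta)\to0$ in probability.*

PROOF. Let $F$ have mean 0 and variance 1, and write $\mu(s)=c\Lambda(s/c)$, so that (6.1) applies. If $\Pi$ is the distribution function with density $(1-|x|)_+$, Fubini's theorem gives
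$$c\bar\Delta=\int\big[\Pi\{S(s/c)/L\}-1\{s<0\}\big]\,ds .$$
The range $|s|>c$ contributes at most $4cX^*$ in absolute value. It contributes nothing unless one of $|R(\pm1)|$ is at least $c/K$. By Lemma 3(iii) it is uniformly negligible in $L^2$.

For $|s|\le c$, write $R=R(s/c)$ and expand:
$$\Pi\{(R-\mu)/L\}=\Pi(-\mu/L)+L^{-2}(L-|\mu|)_+R+\text{remainder}. \tag{7.4}$$
The remainder is at most $R^2/(2L^2)$ in absolute value, and vanishes if $|\mu|>L+|R|$. By (6.1) and Lemma 3(i), its $L^2$ norm is $O(L^{-2})$ everywhere and $O(L^{-2}s^{-2})$ for $|s|\ge2KL$. Its integral is therefore $O(1/L)$ in $L^2$.

The first term of (7.4) contributes the constant
$$\int_0^c\big[\Pi\{-\mu(s)/L\}-\Pi\{\mu(-s)/L\}\big]\,ds . \tag{7.5}$$
Under (a), $\mu$ is odd by the proof of Lemma 2(ii), and (7.5) vanishes. Under (b), the integrand vanishes unless $cQ(s/c)\le L$, and then $s\le KL$. Since $J''=JJ'^2$, the function $J_N'$ is Lipschitz with constant $L^3$. For these $s$, Lemma 2 gives
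$$|\mu(s)+\mu(-s)|\le2L^3\,\omega(s/c)\,cQ(s/c)\le4L^4(L/c)^{1/2}.$$
Thus (7.5) is $O(L^{9/2}N^{-1/4})=o(1)$.

The second term of (7.4) vanishes unless $|\mu(s)|\le L$. On that set $\omega(s/c)\le2(L/c)^{1/2}\to0$, so Lemma 3(ii) allows us to replace $R$ by $S(0)$, uniformly in $s$ and $F$. The total weight
$$\rho_N(F)=L^{-2}\int(L-|\mu(s)|)_+\,ds \tag{7.6}$$
is bounded by (6.1). This proves the first part of (7.2).

For the second part, let $s_0=\sup\{s:\mu(s)\le L\}$, so that $s_0\le KL$. Lemma 2(iii) gives, for each fixed $q$ with $b_q>0$ and uniformly in $F$,
$$\int_0^\infty(L-\mu)_+\,ds=Ls_0-\int_0^{s_0}\mu\le Ls_0-\tfrac12b_qs_0^2+o(L^2)\le\frac{L^2}{2b_q}+o(L^2).$$
The same bound holds on the negative half-line. Letting $b_q\to1$ completes the proof of (7.2).

Since $S(0)$ is asymptotically standard normal with bounded moments, (7.3) and $\liminf e(\bar\Delta)\ge1$ follow. On the other hand $e(\bar\Delta)\le1$, because the classical estimate is the best equivariant one when $F$ is normal.

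Finally, let $F$ be fixed and regular. Then $\Lambda(d)/d\to B$ also under (b), as $d\to0$ and $N\to\infty$. Indeed, truncating $J'$ can only decrease this ratio, by (4.4). By Lemma 2(iii) its lower limit is at least $\lim Q_q(d)/d=\int q^2(F)f^2$, which can be made arbitrarily close to $B$. Hence (7.6) tends to $1/B$, and $c\bar\Delta=S(0)/B+o_P(1)$.

For the normal scores statistic, Lemma 3(ii) gives $S(s/c)=S(0)-Bs+o_P(1)$ for each $s$. By monotonicity, $c\hat\Delta=S(0)/B+o_P(1)$. The two versions of $S(0)$ differ by $o_P(1)$, and the last assertion follows.

Thus $\hat\Delta$ and $\bar\Delta$ have the same asymptotic efficiency at every regular distribution, while their guaranteed efficiencies tend to $1/\kappa\approx.7505$ and to 1. The first is the best possible limit for a rank bound, and the second is the best possible for any equivariant estimate.

## REFERENCES

CHERNOFF, H. and SAVAGE, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

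FAN, J., LOU, Z. and YU, M. (2022). Robust high-dimensional tuning free multiple testing. arXiv:2211.11959.

GASTWIRTH, J. L. and WOLFF, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* **39** 2128–2130.

HÁJEK, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39** 325–346.

HAMMERSLEY, J. M. (1950). On estimating restricted parameters. *J. Roy. Statist. Soc. Ser. B* **12** 192–240.

HAMPEL, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* **69** 383–393.

HODGES, J. L., JR. and LEHMANN, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27** 324–335.

HODGES, J. L., JR. and LEHMANN, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34** 598–611.

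HOEFFDING, W. (1973). On the centering of a simple linear rank statistic. *Ann. Statist.* **1** 54–66.

KLAASSEN, C. A. J. (1978). Nonuniformity of the convergence of location estimators. Report SW 60/78, Mathematisch Centrum, Amsterdam.

PADMANABHAN, A. R. and PURI, M. L. (1983). Theory of nonparametric statistics for rounded-off data with applications. *Math. Operationsforsch. Statist. Ser. Statist.* **14** 301–349.

PYKE, R. and SHORACK, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff–Savage theorems. *Ann. Math. Statist.* **39** 755–771.

ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

TORQUATO, S. and STILLINGER, F. H. (2003). Local density fluctuations, hyperuniformity, and order metrics. *Phys. Rev. E* **68** 041113.

VON NEUMANN, J. and SCHOENBERG, I. J. (1941). Fourier integrals and metric geometry. *Trans. Amer. Math. Soc.* **50** 226–251.
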